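# Exact Range of the Shrinkage Factor of Predicted Principal Component Scores in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Summary

In spiked models for high-dimensional data, the principal component scores predicted for new observations are smaller than the scores of the training sample. We ask how far this effect can be reversed when nothing is assumed about the population eigenvalues or the dimension. For Gaussian data we answer the question exactly, at every sample size $n$. For $v<n$, the largest possible ratio of mean squares of the $v$th predicted and sample scores is the reciprocal of the expected smallest eigenvalue of a $v\times v$ white sample covariance matrix. For $v=n\ge2$ the ratio is unbounded. The proof reduces the problem to the optimal control of a matrix diffusion.

**Some key words:** Predicted Score; Principal Component Analysis; Random Matrix; Stein's Method; Stochastic Control.

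## 1. Introduction

Principal components fitted to one sample are routinely used to score another, as when study subjects are projected onto the components of a genetic reference panel. The two sets of scores are generally on different scales. Lee et al. (2010, 2014) measured the discrepancy by the shrinkage factor $\rho_v$, the ratio of the root mean squares of the $v$th predicted and sample scores.

Lee et al. (2014) considered $p$ features and $n$ observations with $p/n\to\infty$. They assumed finitely many spiked eigenvalues $c_vp/n$ and a nearly spherical remainder, and showed that $\rho_v$ is asymptotically $c_v/(c_v+1)$. This is always below one. For very large spikes, however, their simulated values for the second component exceed the theoretical ones and reach 1.00.

This raises the question of how large $\rho_v$ can be. Two effects push it upwards. The $v$th sample eigenvalue is repelled downwards by the eigenvalues above it, most strongly when the leading population eigenvalues are tied. The $v$th sample eigenvector also picks up directions of larger population variance, which requires that they are not tied. It is not evident which spectrum is least favourable, or whether $\rho_v$ is bounded at all.

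In this paper we determine the set of possible values of $\rho_v$ for Gaussian data. The tied spectrum is least favourable for every $v<n$, whereas the second effect is unbounded at $v=n$. We also give a sharp bound for the factor realized in a given sample, and find the signal strength at which expansion first becomes possible in the ultra-high dimensional regime.

## 2. Method

### 2.1. General Setting

Let $\Sigma$ be any $p\times p$ nonnegative definite matrix, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$. Let $X=\Sigma^{1/2}Z$, where $Z$ is $p\times n$ with independent standard normal entries. The sample covariance matrix $S=n^{-1}XX^T$ has eigenvalues $d_1\ge\cdots\ge d_p$ and unit eigenvectors $u_1,\ldots,u_p$. Throughout, $v\le\min(n,\operatorname{rank}\Sigma)$, so that $d_v$ is almost surely positive and simple.

The sample scores are $(\hat p_{v1},\ldots,\hat p_{vn})^T=X^Tu_v$. The predicted score of an independent $x_{\rm new}\sim N(0,\Sigma)$ is $\hat q_v=x_{\rm new}^Tu_v$. With $\xi_v=u_v^T\Sigma u_v=E(\hat q_v^2\mid X)$, the shrinkage factor is

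$$\rho_v=\{E(\hat q_v^2)/E(\hat p_{vj}^2)\}^{1/2}=\{E(\xi_v)/E(d_v)\}^{1/2}.$$

Let $W$ be a $v\times v$ Wishart matrix with $n$ degrees of freedom and identity scale, and let $s_{v,n}$ be the smallest eigenvalue of $W/n$.

### 2.2. Main Results

**Theorem 1.** *(i) If $v<n$, then for every $p$ and $\Sigma$,*

$$\rho_v^2\le 1/E(s_{v,n}).\tag{1}$$

*Equality holds if $\Sigma$ has rank $v$ and its nonzero eigenvalues are equal. If $v=n-1$, equality holds for every $\Sigma$ of rank $v$, and both sides equal $n(n-1)/2$.*

*(ii) As $p$ and $\Sigma$ vary, the set of values of $\rho_v^2$ is $(0,1/E(s_{v,n})]$ if $v<n$, and $(0,\infty)$ if $v=n\ge2$.*

All proofs are in the Supplementary Material below. Interlacing gives $E(d_v)\ge\lambda_vE(s_{v,n})$, so (1) would be immediate if $E(\xi_v)\le\lambda_v$. That holds for $v=1$ but fails in general. At $v=n-1$ and rank $v$, the two effects of Section 1 offset each other exactly, whatever the spectrum.

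**Corollary 1.** *If $v<n$, then $\rho_v\le\{1-(v/n)^{1/2}\}^{-1}$ for every $p$ and $\Sigma$. If $n\to\infty$ and $v/n\to\tau<1$, then $\max_{p,\Sigma}\rho_v\to(1-\tau^{1/2})^{-1}$.*

The factor $\rho_v$ averages over training samples. For a given sample, the largest ratio of predicted to sample mean square among all linear combinations of the first $v$ scores is

$$\kappa_v=\max\{a^T\Sigma a/a^TSa:\ 0\ne a\in\operatorname{span}(u_1,\ldots,u_v)\}.$$

**Theorem 2.** *If $v\le n-2$, then $E\psi(\kappa_v)\le E\psi(1/s_{v,n})$ for every $p$, every $\Sigma$ and every nondecreasing convex $\psi$ on $[0,\infty)$. Equality holds if $\Sigma$ has rank $v$.*

Let $t$ be the upper $\alpha$ quantile of $1/s_{v,n}$ and let $k_\alpha=E(1/s_{v,n}\mid 1/s_{v,n}>t)$. Markov's inequality with $\psi(x)=(x-t)_+$ shows that, with probability at least $1-\alpha$, $\xi_j\le k_\alpha d_j$ for all $j\le v$. The multiplier depends only on $n$, $v$ and $\alpha$.

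Expansion also occurs in the regime of Lee et al. (2014), once the number of spikes may grow.

**Theorem 3.** *Let $n\to\infty$ and $\gamma=p/n\to\infty$. Suppose that $\lambda_{m+1}=\cdots=\lambda_p=1$ with $m\le n$, and fix $c>0$.*

*(i) If $\lambda_1\le c\gamma$, then $\limsup\max_{v\le n}\rho_v\le c^{1/2}/2$.*

*(ii) If $\lambda_1=\cdots=\lambda_m=c\gamma$ and $m/n\to\tau<1$, then*

$$\rho_m\to\frac{c(1-\tau^{1/2})}{1+c(1-\tau^{1/2})^2}.$$

At $\tau=0$ this limit is $c/(c+1)$. For $c\ge1$ it equals $c^{1/2}/2$ when $1-\tau^{1/2}=c^{-1/2}$. A limiting factor above one is therefore possible exactly when $c>4$. As $c\to\infty$, the limit approaches the bound in Corollary 1.

### 2.3. Comparisons to existing results

Limits of $\rho_v$ for separated spikes were obtained by Lee et al. (2010, 2014), and by Dey & Lee (2019) for a general non-spiked spectrum. Jung (2022) treated fixed $n$ and $p\to\infty$. For $p$ proportional to $n$, Ledoit & Péché (2011) found the limit of $\xi_v$ averaged over the spectrum. Ding et al. (2024) and Lin & Pan (2024) treated individual eigenvectors under regularity conditions on the spectrum. These results already show that trailing components can expand, but they are asymptotic and restrict $\Sigma$ and $p$.

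The closest finite-sample work concerns principal component regression (Hucker & Wahl, 2023; Kim et al., 2026), where sums of the ratios $\xi_j/d_j$ are bounded up to unspecified constants. Theorem 1 concerns a single component, has the exact constant, and covers every $v$. To our knowledge the extremal problem has not been posed before.

Unlike Lee et al. (2014), we assume normality, and some such restriction is needed. Let $\Sigma=I_2$, and let the entries of $Z$ equal $\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$ each and zero otherwise. Then $\xi_2=1$ and $E(d_2)\le E\{S_{11}1(S_{22}\neq0)\}\le n\varepsilon$, so $\rho_2\to\infty$ as $\varepsilon\to0$.

The proof uses Gaussian integration by parts and the generator approach to Stein's method (Barbour, 1990). Without its control term, our diffusion is the one behind the matrix Dufresne identity of Rider & Valkó (2016). The eigenvalue calculation and McKean's non-collision argument follow the pattern of Norris et al. (1986). The smoothing of the value function is in the spirit of Krylov (2000).

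## 3. Numerical Study

For the second component the bound is explicit, so no simulation is needed. When $v=2$, the variable $4\det W/(\operatorname{tr}W)^2$ has the $\mathrm{Beta}\{(n-1)/2,1\}$ distribution and is independent of $\operatorname{tr}W\sim\chi^2_{2n}$. Hence

$$E(s_{2,n})=1-\frac{\pi^{1/2}\,\Gamma\{(n+1)/2\}}{n\,\Gamma(n/2)}.$$

**Table 1.** Largest possible value of $\rho_2$.

| $n$ | 10 | 25 | 100 | 1000 |
|---|---|---|---|---|
| Exact maximum | 1.277 | 1.153 | 1.069 | 1.020 |
| Bound in Corollary 1 | 1.809 | 1.394 | 1.165 | 1.047 |

At $n=100$, the sample size simulated by Lee et al. (2014), the second predicted score can be inflated by about 6.9%. No Gaussian population in any dimension inflates it more.

## Supplementary Material

### S1. A controlled diffusion

Assume $v<n$ until Section S6. Let $B_t$ be a $v\times v$ matrix of independent standard Brownian motions. A *control* is a process $\Pi_t$ of nonnegative definite matrices of trace one, progressively measurable for the filtration of $B$. For a control, or for $\Pi\equiv0$, consider

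$$dQ=dB^TQ+Q\,dB+\{(1+\operatorname{tr}Q)I-(n-1)Q-\Pi Q-Q\Pi\}\,dt.\tag{2}$$

Let $dM=M[dB-\{(n-1)I/2+\Pi\}dt]$ with $M_0=I$. Then $M_t$ is invertible, and Itô's formula gives

$$Q_t=M_t^TQ_0M_t+Q_t^0,\qquad Q_t^0=M_t^T\int_0^t(M_sM_s^T)^{-1}ds\;M_t.\tag{3}$$

Thus $Q_t$ is affine and nondecreasing in $Q_0$, for the Loewner order $\preceq$. The equation is linear with bounded coefficients, so all moments are finite when $Q_0$ is fixed, and

$$\frac d{dt}E\operatorname{tr}Q_t=v-(n-v-1)E\operatorname{tr}Q_t-2E\operatorname{tr}(\Pi_tQ_t).\tag{4}$$

The process $M_t^TQ_0M_t$ satisfies (4) without the constant $v$.

With $e_a$ the coordinate vectors, the generator of (2) for constant $\Pi$ is

$$\mathcal L_\Pi H(Q)=\tfrac12\sum_{a,b}D^2H[Qe_ae_b^T+e_be_a^TQ]+\operatorname{tr}[\nabla H\{(1+\operatorname{tr}Q)I-(n-1)Q-\Pi Q-Q\Pi\}].$$

Here $D^2H[J]$ is the second derivative at $Q$ in direction $J$.

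Call a function $H$ on the nonnegative definite matrices *admissible* if it is convex, Lipschitz, nondecreasing and invariant under orthogonal conjugation. Call it *smooth* if it is smooth at positive definite matrices. In that case $\nabla H(Q)$ is bounded, is nonnegative definite and commutes with $Q$.

Theorems 1 and 2 correspond to $\omega=1$ and $\omega=0$, respectively. Put $P=\omega e_ve_v^T$.

### S2. An integration by parts inequality

Let $\ell_j=nd_j$, $L=\operatorname{diag}(\ell_1,\ldots,\ell_v)$ and $U=(u_1,\ldots,u_v)$. Define $\hat Q=L^{-1/2}U^T\Sigma UL^{-1/2}$. Then

$$\ell_v\hat Q_{vv}=\xi_v,\qquad \ell_v\operatorname{tr}\hat Q\le v\lambda_1,\qquad n\lambda_{\max}(\hat Q)=\kappa_v.\tag{5}$$

**Lemma 1.** *Let $H$ be smooth and admissible. If $K$ is integrable and $\ell_v^\omega\mathcal L_PH(\hat Q)\le K$ almost surely, then $E(K)\ge0$. Moreover, if $\Sigma$ has rank $v$, then*

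$$2E(\xi_v)=vE(\ell_v)-(n-v-1)E(\ell_v\operatorname{tr}\hat Q).\tag{6}$$

*Proof.* By restricting to the range of $\Sigma$, assume that $\Sigma$ is invertible. Work on $\Omega=\{Z:\ell_v>\ell_{v+1}\}$, with $\ell_{p+1}=0$. On this set the span of $U$ is a smooth function of $Z$.

*Step 1: a vector field.* Write a $p\times n$ matrix of rank $v$ as $A=FA_0R^T$, where $F$ and $R$ have $v$ orthonormal columns, and set

$$T(A)=FA_0\nabla H(A_0^TA_0)R^T.$$

By the invariance of $H$, this defines a smooth map on the manifold of matrices of rank $v$. It commutes with left and right orthogonal multiplication. We claim that

$$\langle DT(A)[N],N\rangle\ge0\quad\text{for every tangent vector }N.\tag{7}$$

In the singular bases of $A$, both $A_0$ and $\Gamma=\nabla H(A_0^TA_0)$ are diagonal, and

$$N=\begin{pmatrix}N_0&N_1\\N_2&0\end{pmatrix}.$$

The blocks $N_1$ and $N_2$ are generated by rotations, so $DT$ maps them to $\Gamma N_1$ and $N_2\Gamma$. Their contributions to (7) are nonnegative. The block $N_0$ contributes half the second derivative of $A_0\mapsto H(A_0^TA_0)$. This function is convex, because $H$ is convex and nondecreasing. This proves (7).

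For a $p\times v$ matrix $V$ such that $V^TX$ has rank $v$, put

$$A_V=\Sigma^{1/2}V(V^TXX^TV)^{-1}V^TX,\qquad\Psi_V(Z)=T(A_V).$$

These depend on $V$ only through its span. Let $\Psi(Z)=\Psi_{U(Z)}(Z)$. With $R=X^TUL^{-1/2}$,

$$\Psi=\Sigma^{1/2}UL^{-1/2}\nabla H(\hat Q)R^T.$$

Almost everywhere $\nabla_Z\ell_v=2\ell_v^{1/2}\Sigma^{1/2}u_v(Re_v)^T$. Hence

$$\langle Z,\Psi\rangle=\operatorname{tr}\nabla H(\hat Q),\qquad\langle\nabla_Z\ell_v,\Psi\rangle=2\ell_v\{\hat Q\nabla H(\hat Q)\}_{vv}\ge0.\tag{8}$$

*Step 2: the divergence with $V$ fixed.* Let $F$ be an orthonormal basis of the span of $\Sigma^{1/2}V$. Put $Y=F^TZ$ and $Q=(YY^T)^{-1}$. Then $\Psi_V=F\nabla H(Q)QY$. At a point where $V=U$, the matrices $Q$ and $\hat Q$ have the same eigenvalues, namely the squared nonzero singular values of $A_U$.

Rotate so that $Q=\operatorname{diag}(q_a)$, $\nabla H(Q)=\operatorname{diag}(h_a)$ and $Y=(Q^{-1/2},0)$. Let $J_{ab}=e_ae_b^T+e_be_a^T$. Then $\partial Q/\partial Y_{ab}$ equals $-q_aq_b^{1/2}J_{ab}$ for $b\le v$, and is zero otherwise. The product rule gives

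$$\operatorname{div}\Psi_V=(n-v-1)\sum_aq_ah_a-\tfrac12\sum_{a,b}q_aq_bD^2H[J_{ab}].$$

Differentiating $\nabla H(OQO^T)=O\nabla H(Q)O^T$ in the orthogonal matrix $O$ gives $(q_a-q_b)D^2H[J_{ab}]=2(h_a-h_b)$. Therefore

$$\tfrac12\sum_{a,b}(q_a^2-q_aq_b)D^2H[J_{ab}]=\sum_{a<b}(q_a-q_b)(h_a-h_b)=v\sum_aq_ah_a-\operatorname{tr}Q\operatorname{tr}\nabla H.$$

The second-order term of $\mathcal L_0H$ is $\frac12\sum_{a,b}q_a^2D^2H[J_{ab}]$. Thus, at $V=U$,

$$\operatorname{tr}\nabla H(\hat Q)-\operatorname{div}\Psi_V=\mathcal L_0H(\hat Q).\tag{9}$$

*Step 3: the motion of the subspace.* Parametrize nearby subspaces by the columns $u_j+\sum_{k>v}\theta_{jk}u_k$, for $j\le v$. At $\theta=0$ the matrix $V^TXX^TV$ has zero derivative in $\theta$, so

$$N_{jk}:=\partial A_V/\partial\theta_{jk}=\ell_j^{-1}\Sigma^{1/2}(u_ju_k^T+u_ku_j^T)X.$$

First-order perturbation of the leading eigenspace gives $d\theta_{jk}=u_k^Td(XX^T)u_j/(\ell_j-\ell_k)$. Equivalently, $\nabla_Z\theta_{jk}=\ell_jN_{jk}/(\ell_j-\ell_k)$. By the chain rule and (7),

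$$\mathcal E:=\operatorname{div}\Psi-(\operatorname{div}\Psi_V)|_{V=U}=\sum_{j\le v<k}\frac{\ell_j}{\ell_j-\ell_k}\langle DT(A_U)[N_{jk}],N_{jk}\rangle\ge0.$$

Combining this with (8) and (9), the field $\Xi=\ell_v^\omega\Psi$ satisfies, almost everywhere,

$$\langle Z,\Xi\rangle-\operatorname{div}\Xi=\ell_v^\omega\{\mathcal L_PH(\hat Q)-\mathcal E\}\le K.\tag{10}$$

*Step 4: integration.* The field $\Xi$ is locally Lipschitz on $\Omega$. For Lipschitz $\chi$ with $0\le\chi\le1$ and compact support in $\Omega$, Gaussian integration by parts gives $E(\chi K)\ge E\langle\nabla\chi,\Xi\rangle$.

The complement of $\Omega$ is closed and semialgebraic, with codimension at least two. Indeed, a repeated positive singular value has codimension two, and rank below $v$ has codimension $(p-v+1)(n-v+1)\ge2$. Each compact part of the complement can thus be covered by finitely many balls whose radii $r_i$ have $\sum_i r_i^{np-1}$ arbitrarily small. Cutting off near these balls and near infinity gives functions $\chi\to1$ in probability with $E\{\|\nabla\chi\|(1+\|Z\|)\}\to0$.

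By (5), $\|\Psi\|\le C\ell_v^{-1/2}$. If $\omega=1$, then $\|\Xi\|\le C'\|Z\|$, and $E(K)\ge0$ follows.

If $\omega=0$, use instead the bounded field $g(\ell_v)\Psi$, where $0\le g\le1$ is smooth, nondecreasing and zero near the origin. By the sign in (8), this field satisfies the inequality in (10) with $g(\ell_v)K$ on the right. Hence $E\{g(\ell_v)K\}\ge0$, and we let $g\uparrow1$.

Finally, let $p=v$, $\omega=1$ and $H=\operatorname{tr}$. Then $\mathcal E=0$, and the middle term of (10) is the integrable variable $\ell_v\{v-(n-v-1)\operatorname{tr}\hat Q\}-2\xi_v$. The same cutoffs show that it has mean zero, which is (6). ∎

### S3. Comparison of controls

Let $\mu=E\lambda_{\min}(W)=nE(s_{v,n})$. Let $\nu$ be the law of $W^{-1}$ when the Wishart law is reweighted by $\lambda_{\min}(W)/\mu$, and put $m_*=\int\operatorname{tr}Q\,\nu(dQ)\le v/\mu$. Equation (6) with $\Sigma=I_v$ reads

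$$v-(n-v-1)m_*=2/\mu.\tag{11}$$

**Lemma 2.** *Let $Q_0$ be independent of $B$.*

*(i) If $Q_0\sim\nu$, then $E\operatorname{tr}Q_t\ge m_*$ for every control and every $t$.*

*(ii) If $Q_0\sim W^{-1}$ and $\Pi\equiv0$, then the law of the eigenvalues of $Q_t$ does not depend on $t$.*

*Proof. Step 1: the eigenvalues.* Let $q_1>\cdots>q_v$ be the eigenvalues of $Q_t$ before their first collision. Let $\pi_i$ be the diagonal entries of $\Pi_t$ in the eigenbasis. In that basis, the off-diagonal entry $(i,j)$ of $dQ$ has variance $(q_i^2+q_j^2)dt$. Itô's formula gives

$$dq_i=2q_i\,d\beta_i+\Big\{1+\operatorname{tr}Q-(n-1+2\pi_i)q_i+\sum_{j\ne i}\frac{q_i^2+q_j^2}{q_i-q_j}\Big\}dt,$$

where $\beta$ is a standard Brownian motion independent of $Q_0$. For $x_i=\log q_i$ this becomes

$$dx_i=2\,d\beta_i+\Big\{e^{-x_i}-n-2\pi_i+\sum_{j\ne i}\coth\frac{x_i-x_j}2\Big\}dt.\tag{12}$$

A solution of (12) with bounded $\pi$ cannot approach the boundary of the chamber $\{x_1>\cdots>x_v\}$ in finite time while it remains bounded. To see this, put

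$$\Delta(x)=\prod_{i<j}2\sinh\frac{x_i-x_j}2=\det\big(e^{(v+1-2k)x_i/2}\big)_{i,k}.$$

The determinant form shows that $\Delta$ is an eigenfunction of the Laplacian. Stop the process at a fixed time or on leaving a fixed ball. Girsanov's theorem removes all of the drift except the last sum, which is $2\nabla\log\Delta$. Under the new measure, $\log\Delta(x_t)$ minus a constant multiple of $t$ is a continuous local martingale bounded above. It therefore has a finite limit, so the gaps stay away from zero.

By (3), $Q_t$ is continuous and positive definite. Hence (12) holds for all time.

*Step 2: comparison.* For (i), let $y$ solve (12) with $\pi=(1,0,\ldots,0)$, the same $\beta$ and $y_0=x_0$, up to its lifetime in the chamber. Put

$$z_k=\sum_{i\le k}(y_i-x_i),\qquad b_k(x)=\sum_{i\le k}e^{-x_i}+\sum_{i\le k<j}\coth\frac{x_i-x_j}2.$$

The noise cancels in $z_k$. Since $\sum_{i\le k}\pi_i\le1$, summation by parts gives

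$$\frac{dz_k}{dt}\le b_k(y)-b_k(x)=\sum_lc_{kl}z_l,\qquad c_{kl}=\int_0^1(\partial_lb_k-\partial_{l+1}b_k)\{x+\theta(y-x)\}\,d\theta,$$

where $\partial_{v+1}b_k=0$. The derivatives are

$$\partial_ib_k=-e^{-x_i}-\tfrac12\sum_{j>k}\sinh^{-2}\frac{x_i-x_j}2\quad(i\le k),\qquad\partial_jb_k=\tfrac12\sum_{i\le k}\sinh^{-2}\frac{x_i-x_j}2\quad(j>k).$$

In the chamber, the first expression increases with $x_i$. The second is positive and increases with $x_j$. The chamber is convex, so $c_{kl}\ge0$ for $l\ne k$. The $c_{kl}$ are continuous in time, and Gronwall's inequality applied to $\sum_k(z_k)_+$ gives $z_k\le0$ for all $k$.

Thus $y$ is weakly submajorized by $x$. Since the exponential is increasing and convex,

$$\sum_ie^{y_i}\le\sum_ie^{x_i}=\operatorname{tr}Q_t.\tag{13}$$

Also $y_1\le x_1$, and $\sum_iy_i$ has drift at least $-nv-2$. So $y$ is bounded on finite time intervals, and by Step 1 its lifetime is infinite.

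*Step 3: stationarity.* The Wishart eigenvalue density shows that the ordered logarithms of the eigenvalues of $Q_0$ have density proportional to

$$\varphi_\omega(x)=\Delta(x)\exp\Big\{-\tfrac12\sum_i(e^{-x_i}+nx_i)-\omega x_1\Big\},$$

with $\omega=1$ in (i) and $\omega=0$ in (ii). The process $y$ in (i) and the process $x$ in (ii) have generator $2\varphi_\omega^{-1}\operatorname{div}(\varphi_\omega\nabla\,\cdot\,)$.

Such a diffusion, killed on leaving a smooth relatively compact subdomain, is symmetric for $\varphi_\omega dx$. By exhaustion, so is the diffusion in the whole chamber. Its lifetime is infinite, so $\varphi_\omega$ is invariant. This proves (ii), and taking expectations in (13) proves (i). ∎

### S4. Construction of the test function

For $\omega=1$, put $f(Q)=Q_{vv}$ and $f_*=1/\mu$. For $\omega=0$, assume $v\le n-2$ and put $f(Q)=\psi\{n\lambda_{\max}(Q)\}$ and $f_*=Ef(W^{-1})$, where $\psi$ is nondecreasing, convex and Lipschitz.

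**Lemma 3.** *There is a constant $C$ such that, for all $\delta,\varepsilon\in(0,1)$, some smooth admissible $\tilde H$ satisfies*

$$\mathcal L_P\tilde H(Q)\le f_*+\delta C\operatorname{tr}Q-f\{(1-\varepsilon)Q\}\tag{14}$$

*for every positive definite $Q$.*

*Proof. Step 1: a value function.* For $\omega=1$ and $Q_0=Q$, define

$$\Phi(Q,\Pi)=E\int_0^\infty e^{-\delta t}\operatorname{tr}(\Pi_tQ_t)\,dt,\qquad H(Q)=\sup_\Pi\Phi(Q,\Pi).$$

Integrating (4) gives

$$2\Phi(Q,\Pi)=\operatorname{tr}Q+v/\delta-(n-v-1+\delta)\int_0^\infty e^{-\delta t}E\operatorname{tr}Q_t\,dt.\tag{15}$$

By (3), $\Phi$ is affine and nondecreasing in $Q$. By (3) and (15), adding $Q'\succeq0$ to $Q$ increases $\Phi$ by at most $\operatorname{tr}Q'/2$. The control problem is invariant under orthogonal conjugation. Hence $H$ is admissible.

Average (15) over $Q\sim\nu$. Lemma 2(i) and (11) give, for every control,

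$$\Phi(0,\Pi)\le\int\Phi(Q,\Pi)\,\nu(dQ)\le\frac{v-(n-v-1)m_*}{2\delta}=\frac1{\delta\mu}.$$

For $\omega=0$, define $H(Q)=E\int_0^\infty e^{-\delta t}f(Q_t)\,dt$ with $\Pi\equiv0$. Here $E\operatorname{tr}(M_t^TQM_t)\le e^{-t}\operatorname{tr}Q$. So (3) shows that $H$ is admissible, with a Lipschitz constant independent of $\delta$. Lemma 2(ii) gives $H(0)\le EH(W^{-1})=f_*/\delta$.

In both cases, with $C$ independent of $\delta$,

$$\delta H(Q)\le f_*+\delta C\operatorname{tr}Q.\tag{16}$$

From now on, run (2) with the constant matrix $\Pi=P$. Then

$$H(Q)\ge E\int_0^te^{-\delta s}f(Q_s)\,ds+e^{-\delta t}EH(Q_t).\tag{17}$$

For $\omega=0$ this is the Markov property. For $\omega=1$, use $P$ until time $t$ and a nearly optimal control afterwards. That control can be chosen measurably in $Q_t$, because the functions $\Phi(\cdot,\Pi)$ are uniformly Lipschitz and so $H$ is the supremum of countably many of them.

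*Step 2: smoothing.* Let $G$ be a random $v\times v$ matrix, independent of $B$, with $(1-\varepsilon)I\preceq G^TG\preceq I$. Take its density to be smooth and invariant under right orthogonal multiplication. Put

$$\tilde H(Q)=EH(GQG^T).$$

This function is admissible and satisfies (16). The substitution $G\mapsto GQ^{-1/2}$ shows that it is smooth.

Fix a positive definite $Q$ and put $A=Q^{1/2}$. Apply (17) at the starting point $AG^TGA\succeq(1-\varepsilon)Q$ and average over $G$. The left side becomes $\tilde H(Q)$. The integral term is at least $tf\{(1-\varepsilon)Q\}+o(t)$.

For the last term, (2) gives $E\|Q_t^0-tI\|=o(t)$. Since $H$ is Lipschitz, depends only on eigenvalues and is nondecreasing, and since $GG^T\preceq I$,

$$\begin{aligned}EH(M_t^TAG^TGAM_t+Q_t^0)&=EH(GAM_tM_t^TAG^T+tI)+o(t)\\&\ge E\tilde H(AM_tM_t^TA+tI)+o(t)\\&=E\tilde H(M_t^TQM_t+Q_t^0)+o(t)\\&=\tilde H(Q)+t\mathcal L_P\tilde H(Q)+o(t).\end{aligned}$$

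The last line is Taylor's formula. It applies because $\tilde H$ is smooth near $Q$ and Lipschitz, and $E\|Q_t-Q\|^4=O(t^2)$.

Dividing by $t$ and letting $t\downarrow0$ gives $\mathcal L_P\tilde H(Q)+f\{(1-\varepsilon)Q\}\le\delta\tilde H(Q)$. Now (14) follows from (16). ∎

### S5. Proofs of Theorem 1(i) and Theorem 2

Take $\omega=1$. Apply Lemma 1 to $\tilde H$, with $K$ equal to $\ell_v$ times the right side of (14) at $\hat Q$. By (5), $K$ is integrable and

$$(1-\varepsilon)E(\xi_v)\le E(\ell_v)/\mu+\delta Cv\lambda_1.$$

Let $\delta,\varepsilon\to0$. Since $E(\ell_v)/\mu=E(d_v)/E(s_{v,n})$, this proves (1).

If $\Sigma$ is $\lambda$ times a projection of rank $v$, then $\xi_v=\lambda$ and $d_v\sim\lambda s_{v,n}$, so equality holds. If $v=n-1$, then (6) gives $\rho_v^2=n(n-1)/2$ for every $\Sigma$ of rank $v$, including projections. This completes Theorem 1(i).

Now take $\omega=0$. Interlacing gives $\ell_v\ge\lambda_v\lambda_{\min}(W)$, where $W$ is formed from the standardized data in the leading $v$ population directions. Since $E\operatorname{tr}W^{-1}<\infty$ for $v\le n-2$, (5) shows that $\operatorname{tr}\hat Q$ is integrable. Lemmas 1 and 3 give

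$$E\psi\{(1-\varepsilon)\kappa_v\}\le E\psi(1/s_{v,n})+\delta CE\operatorname{tr}\hat Q.$$

Let $\delta,\varepsilon\to0$. A general $\psi$ is an increasing limit of nondecreasing convex Lipschitz functions, so the inequality of Theorem 2 follows by monotone convergence. If $\Sigma$ has rank $v$, then $\kappa_v\sim1/s_{v,n}$. ∎

### S6. Proof of Theorem 1(ii)

Let $v\le n$. For fixed $p$, dominated convergence shows that $\rho_v$ is continuous on $\{\Sigma:\operatorname{rank}\Sigma\ge v\}$, because $d_v$ is almost surely simple. Along $\Sigma=\operatorname{diag}(I_v,tI_{p-v})$, $0\le t\le1$, the value of $\rho_v^2$ runs from $1/E(s_{v,n})$ to its value at $\Sigma=I_p$. The latter is $1/E(d_v)$, which tends to zero as $p\to\infty$. So every value in $(0,1/E(s_{v,n})]$ occurs.

It remains to show that $\rho_n$ is unbounded. Take $p=n\ge2$ and $\Sigma=\operatorname{diag}(I_{n-1},t)$, put $W=ZZ^T$, and let $t\downarrow0$. Then $E(d_n)\le E(S_{nn})=t$. Also

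$$t(XX^T)^{-1}\to(W^{-1})_{nn}e_ne_n^T,$$

so $u_n\to e_n$ up to sign and $\ell_n/t\to1/(W^{-1})_{nn}$. The eigenvector equation $\Sigma^{1/2}u_n=\ell_nW^{-1}\Sigma^{-1/2}u_n$ yields

$$\xi_n/t\to\|W^{-1}e_n\|^2/(W^{-1})_{nn}^2=1+\|W_{11}^{-1}W_{12}\|^2.$$

Here $W_{11}$ is the leading block of order $n-1$, and $W_{12}$ is the adjoining column. Given $W_{11}$, the last term has mean $\operatorname{tr}W_{11}^{-1}$. Each diagonal entry of $W_{11}^{-1}$ is distributed as $1/\chi_2^2$, which has infinite mean. By Fatou's lemma $\rho_n\to\infty$, and continuity in $t$ supplies the intermediate values. ∎

### S7. Proofs of Corollary 1 and Theorem 3

We use two published facts.

(a) For a $k\times l$ standard normal matrix with $k\le l$, the expected extreme singular values lie in $[l^{1/2}-k^{1/2},\,l^{1/2}+k^{1/2}]$. The probability that some singular value lies farther than $t$ from this interval is at most $2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

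(b) If $v/n\to\tau\in(0,1)$, then $s_{v,n}\to(1-\tau^{1/2})^2$ in probability (Bai & Yin, 1993).

By (a), the limit in (b) also holds for $\tau=0$. It holds in mean as well, because $s_{v,n}$ is at most a diagonal entry of $W/n$, and these entries are uniformly integrable.

Fact (a) and Jensen's inequality give $E(s_{v,n})\ge\{1-(v/n)^{1/2}\}^2$. Corollary 1 now follows from Theorem 1.

For Theorem 3, take $\Sigma$ diagonal. Let $Z_1$ be the first $m$ rows of $Z$ and $Z_2$ the rest, and put $D=\operatorname{diag}(\lambda_1,\ldots,\lambda_m)/\gamma$. With $w$ the $v$th right singular vector of $X$, set

$$a_k=n^{-1}w^TZ_1^TD^kZ_1w,\qquad b=p^{-1}\|Z_2w\|^2,\qquad\eta=\|p^{-1}Z_2^TZ_2-I\|_{\rm op}.$$

Then $|b-1|\le\eta$, and $E(\eta)\to0$ by (a). Since $u_v=Xw/\ell_v^{1/2}$,

$$d_v/\gamma=a_1+b,\qquad\xi_v/\gamma=(a_2+b/\gamma)/(a_1+b).$$

For (i), we have $a_2\le ca_1$ and $4a_1b\le(a_1+b)^2$. On the event $\eta\le\varepsilon$ this gives $\xi_v\le cd_v/\{4(1-\varepsilon)\}+1$. Off that event, $\xi_v\le c\gamma$. Since $E(d_v)/\gamma\ge1-E(\eta)$, we obtain $\rho_v^2\le c/\{4(1-\varepsilon)\}+o(1)$ uniformly in $v\le n$. Let $\varepsilon\to0$.

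For (ii), we have $a_2=ca_1$. Weyl's inequality gives $|d_m/\gamma-cs_{m,n}-1|\le\eta$, where $s_{m,n}=\lambda_{\min}(Z_1Z_1^T)/n$. Put $s=(1-\tau^{1/2})^2$. Then $d_m/\gamma\to cs+1$ in mean, and $\xi_m/\gamma\to c^2s/(cs+1)$ in probability. The second limit also holds in mean, because $\xi_m/\gamma\le c$. Taking the ratio completes the proof. ∎

## References

Bai ZD, Yin YQ. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann Probab. 1993; 21:1275–1294.

Barbour AD. Stein's method for diffusion approximations. Probab Theory Relat Fields. 1990; 84:297–322.

Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. 1. North-Holland; 2001:317–366.

Dey R, Lee S. Asymptotic properties of principal component analysis and shrinkage-bias adjustment under the generalized spiked population model. J Multivariate Anal. 2019; 173:145–164.

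Ding X, Li Y, Yang F. Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. 2024. arXiv:2404.14751.

Hucker L, Wahl M. A note on the prediction error of principal component regression in high dimensions. 2023. arXiv:2212.04959.

Jung S. Adjusting systematic bias in high dimensional principal component scores. Statist Sinica. 2022; 32:939–959.

Kim J, Fu H, Bartlett P, Lee JD, Wu J. Principal component regression dominates all monotone spectral filters for linear regression. 2026. arXiv:2609.39440.

Krylov NV. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. Probab Theory Relat Fields. 2000; 117:1–16.

Ledoit O, Péché S. Eigenvectors of some large sample covariance matrix ensembles. Probab Theory Relat Fields. 2011; 151:233–264.

Lee S, Zou F, Wright FA. Convergence and prediction of principal component scores in high-dimensional settings. Ann Statist. 2010; 38:3605–3629.

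Lee S, Zou F, Wright FA. Convergence of sample eigenvalues, eigenvectors, and principal component scores for ultra-high dimensional data. Biometrika. 2014; 101:484–490.

Lin Z, Pan G. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. 2024. arXiv:2404.18173.

Norris JR, Rogers LCG, Williams D. Brownian motions of ellipsoids. Trans Amer Math Soc. 1986; 294:757–765.

Rider B, Valkó B. Matrix Dufresne identities. Int Math Res Not. 2016; 2016:174–218.
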